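\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{How inexact must Newton's method for cone inclusions be\\ in order to be stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution of $F(x)\in C$ reached by the inexact Newton method depends on the starting point and on the residuals. We ask whether the residuals can be chosen, within a relative tolerance $\theta$, so that the limit is a Lipschitz function of the starting point. Assume that the unknown lies in a Hilbert space, that Robinson's condition and a majorant condition hold, and that the norm measuring the residuals has a finite smoothness constant $D$. Then such a choice exists, and it converges quadratically. For small $\theta$ and $2\le D\le1/\theta$, the best Lipschitz constant that a rule using first-order information can guarantee is
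\[
(D/\theta)^{\frac12\log_2\log(1/\theta)+O(1)} .
\]
Forcing terms proportional to the $\alpha$-th power of the infeasibility permit a finite constant if and only if $\alpha<2$. For $m$ well-conditioned inequalities $D=O(\log m)$, and for countably many no rule is Lipschitz stable.

\medskip\noindent
{\bf Keywords:} cone inclusion, inexact Newton method, forcing term, limit map, Lipschitz stability, lower bound.
\end{abstract}

\section{Introduction}\label{sec:int}
Consider the inclusion
\begin{equation}\label{eq:inc}
F(x)\in C,
\end{equation}
where $\X$ is a real Hilbert space, $\Y$ is a Banach space, $\Omega\subseteq\X$ is open, $F:\Omega\to\Y$ is continuously differentiable and $C\subseteq\Y$ is a nonempty closed convex cone. Systems of equations, of inequalities and of matrix inequalities all have this form. Robinson \cite{Rob72} solved \eqref{eq:inc} by repeatedly taking the shortest step that satisfies the linearized inclusion,
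\begin{equation}\label{eq:exact}
d(x):=\argmin\{\|d\|:F(x)+F'(x)d\in C\}.
\end{equation}
His regularity assumption, now called \emph{Robinson's condition} at $x_0$, is that the convex process $T_{x_0}d:=F'(x_0)d-C$ maps $\X$ onto $\Y$. Affine invariant versions of his theorem are given in \cite{LiNg,Fer}.

Building on \cite{DES,FSv}, Ferreira and Silva \cite{FS} allowed a residual $r_k$ in each subproblem:
\begin{gather}
z_{k+1}=z_k+d_k,\qquad d_k=\argmin\{\|d\|:F(z_k)+F'(z_k)d+r_k\in C\},\label{eq:it}\\
\max\big\{\|T_{x_0}^{-1}r_k\|,\ \|T_{x_0}^{-1}(-r_k)\|\big\}\le\theta_k\,\|T_{x_0}^{-1}[-F(z_k)]\| .\label{eq:tol}
\end{gather}
For a suitable constant $\theta_k=\theta$ they proved convergence to a solution, for all $z_0$ near $x_0$ and all choices of the $r_k$. Thus \emph{convergence} survives a perturbation of the starting point. However, solutions of \eqref{eq:inc} are rarely isolated, and their theorem does not say how far the \emph{limit} moves. The residuals influence the limit, and \eqref{eq:tol} leaves us some freedom in choosing them. This suggests a question.
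\begin{quote}
Can the residuals be chosen so that the limit is a Lipschitz function of $z_0$? If so, how much tolerance is needed, and what is the best Lipschitz constant?
\end{quote}

The closest results that we know are of three kinds. First, limit maps of Newton-type methods are smooth when the solutions form a suitably regular manifold. See Beyn \cite{Beyn} for underdetermined equations, and \cite{CHH,ZC} for recent results on intersections of manifolds. Robinson's condition gives no such structure. Second, the set of all convergent Newton sequences of a generalized equation has Lipschitz-type dependence on the data under strong regularity \cite{DR} or metric regularity \cite{ADGGV}. The former forces local uniqueness of the solution. The latter shows that near a given Newton sequence there is some other one, but does not provide a method that selects it. Third, the step \eqref{eq:exact} is a projection onto a moving convex set. Such projections are H\"older continuous with exponent $1/2$ \cite{Dan} and need not be Lipschitz \cite{Rob82}, so $r_k=0$ is not a promising choice.

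We answer the question for forcing terms $\theta_k$ proportional to the $\alpha$-th power of the current infeasibility. The method of \cite{FS} is the case $\alpha=0$. For $1\le\alpha<2$ we show that a Levenberg--Marquardt step, taken in a smoothed version of the norm on the left of \eqref{eq:tol}, is an instance of \eqref{eq:it}--\eqref{eq:tol} with quadratic convergence and a Lipschitz limit map. Our bound on its Lipschitz constant grows faster than every power of $1/\theta$, and we prove that this growth is optimal among all rules that use first-order information. For $\alpha\ge2$ and small $\theta$, every such rule fails to be Lipschitz on some system of two inequalities in two unknowns. Very small forcing terms are known to waste work \cite{EW}. For cone inclusions they also make Lipschitz stability impossible.

Regularized steps of this type, and their fast convergence to nonisolated solutions, are well known \cite{YF,FY,HLY}. So is smoothing a maximum of $m$ terms at the price of a factor $\log m$ \cite{Nes}. Our contributions are the estimate for the limit map and the matching lower bound. The latter uses a resisting oracle in the sense of \cite{NY}, applied to two runs at once.

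Section~\ref{sec:not} fixes the notation. The main theorems are stated in Section~\ref{sec:main}, and Section~\ref{sec:pre} collects preliminary estimates. The proofs occupy Section~\ref{sec:an}. Section~\ref{sec:sp} treats special cases, and Section~\ref{sec:fin} lists what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}
We write $B(x,t)$ for an open ball, $D^\pm$ for one-sided derivatives and $\log$ for the natural logarithm. As in \cite{FS}, $\|T_{x_0}^{-1}y\|$ is the least norm of an element of $T_{x_0}^{-1}y$. Under Robinson's condition set
\begin{gather*}
p(y):=\|T_{x_0}^{-1}(-y)\|=\min\{\|d\|:y+F'(x_0)d\in C\},\\
|y|:=\max\{p(y),p(-y)\},\qquad \nu(x):=p(F(x)).
\end{gather*}
The function $p$ is sublinear and continuous, and it vanishes exactly on $C$. Hence $|\cdot|$ is a continuous seminorm, $\nu$ measures infeasibility, and \eqref{eq:tol} reads $|r_k|\le\theta_k\nu(z_k)$. For $\xi\in\Y^*$ let $|\xi|_*:=\sup\{\ip{\xi}{y}:|y|\le1\}$.

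Let $D\ge1$. We say that $|\cdot|$ is \emph{$D$-smoothable} if $\Y$ has an equivalent norm $\|\cdot\|_\circ$ such that
\begin{equation}\label{eq:smooth}
|y|\le\|y\|_\circ,\qquad \|y+h\|_\circ^2+\|y-h\|_\circ^2\le2\|y\|_\circ^2+2D|h|^2,\qquad y,h\in\Y .
\end{equation}
This property is affine invariant. It implies that $\|\cdot\|_\circ$ is uniformly smooth, so $\Y$ is reflexive. For $2\le s<\infty$, the $\ell_s$ norms and the Schatten $s$-norms satisfy
\begin{equation}\label{eq:bcl}
\|y+h\|_s^2+\|y-h\|_s^2\le2\|y\|_s^2+2(s-1)\|h\|_s^2 ;
\end{equation}
see \cite{BCL}. If $m\le2^n$, then $\|h\|_{2n}^2\le2\|h\|_\infty^2$ on $\R^m$. Thus the maximum norm of $\R^m$ is $(4n-2)$-smoothable.

The following lemma is standard.

\begin{lemma}\label{l:coco}
Assume \eqref{eq:smooth} and let $H:=\frac12\|\cdot\|_\circ^2$. Then $H$ is differentiable, $|u|\le|H'(u)|_*$, and
\[
\ip{H'(u)-H'(u')}{u-u'}\ge\frac1{2D}|H'(u)-H'(u')|_*^2,\qquad u,u'\in\Y .
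\]
\end{lemma}
\begin{proof}
If $\xi\in\partial H(u)$, then $H(u-h)\ge H(u)-\ip\xi h$, so \eqref{eq:smooth} gives
\[
0\le H(u+h)-H(u)-\ip\xi h\le D|h|^2 .
\]
Hence $H$ is differentiable. By homogeneity $|u|^2\le2H(u)=\ip{H'(u)}u\le|H'(u)|_*|u|$. The function $\varphi:=H-\ip{H'(u')}{\cdot}$ is minimal at $u'$. With $\zeta:=H'(u)-H'(u')$ we therefore have
\[
\varphi(u')\le\inf_h\big\{\varphi(u)+\ip\zeta h+D|h|^2\big\}=\varphi(u)-|\zeta|_*^2/(4D).
\]
Add the same inequality with $u$ and $u'$ exchanged.
\end{proof}

\section{Stable inexact Newton methods}\label{sec:main}
Throughout the paper we fix $R>0$, a continuously differentiable $f:[0,R)\to\R$ and a radius $\rho>0$ such that
\begin{itemize}
\item[{\bf a1)}] $f(0)>0$, $f'(0)=-1$, and $f'$ is convex and strictly increasing;
\item[{\bf a2)}] $f(t)+2\rho<0$ for some $t\in(0,R)$.
\end{itemize}
Put
\[
\kappa:=\sup_{0<t<R}\frac{-f(t)-2\rho}{t}\in(0,1),\qquad
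\lambda:=\sup\{t\in[0,R):\kappa+f'(t)<0\},\qquad
\tilde\theta:=\frac\kappa{2-\kappa}.
\]
We also assume
\begin{itemize}
\item[{\bf a3)}] $\lambda<R$.
\end{itemize}
The letter $K$ denotes constants $\ge1$ that depend only on $f$ and $\rho$ and may change from line to line.

A \emph{problem} is a triple $(F,C,x_0)$, on any spaces $\X,\Y$ as in \eqref{eq:inc}, that satisfies the hypotheses of \cite{FS}. That is, Robinson's condition holds at $x_0$, $B(x_0,R)\subseteq\Omega$, $\nu(x_0)\le f(0)$, and
\begin{equation}\label{eq:maj}
\sup_{\|h\|\le1}\big|[F'(y)-F'(x)]h\big|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<R$. Let $\mathcal P_\infty$ be the class of all problems, and $\mathcal P_D$ the class of those for which $|\cdot|$ is $D$-smoothable.

Let $0<\theta\le\tilde\theta$ and $\alpha\ge0$. A sequence $\{z_k\}$ is \emph{$(\theta,\alpha)$-admissible} if $z_0\in B(x_0,\rho)$ and \eqref{eq:it}--\eqref{eq:tol} hold for some residuals $r_k$, with
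\[
\theta_k=\theta\min\{1,\nu(z_k)\}^\alpha .
\]
Increasing $\alpha$ makes this requirement stronger. Every admissible sequence converges to a solution, by Proposition~\ref{p:conv} below.

A \emph{$(\theta,\alpha)$-rule} on a class of problems assigns an admissible sequence to each problem and each $z_0\in B(x_0,\rho)$, subject to one restriction: $z_{k+1}$ is determined by $\X$, $\Y$, $C$, the points $x_0,z_0,\dots,z_k$, and the values of $F$ and $F'$ at these points. Memory and computation are unlimited, and neither continuity nor measurability is required. The \emph{limit map} of a rule on a problem is
\[
Z:B(x_0,\rho)\to F^{-1}(C),\qquad Z(z_0):=\lim_{k\to\infty} z_k .
\]
Write $\Lip Z\in[0,\infty]$ for its Lipschitz constant. The best constant that can be guaranteed is
\[
\mathcal L(\theta,\alpha,D):=\inf_{(\theta,\alpha)\text{-rules on }\mathcal P_D}\ \ \sup_{\text{problems in }\mathcal P_D}\ \Lip Z .
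\]

\begin{theorem}\label{t:main}
There is $\theta_0\in(0,\tilde\theta]$, depending only on $f$ and $\rho$, such that the following hold for $0<\theta\le\theta_0$.
\begin{itemize}
\item[(i)] If $0\le\alpha<2$ and $2\le D\le1/\theta$, then
\[
\mathcal L(\theta,\alpha,D)=\Big(\frac D\theta\Big)^{\frac12\log_2\log(1/\theta)+O(1)},
\]
where $O(1)$ is bounded in terms of $f$, $\rho$ and $\alpha$ only. The lower bound holds for every $D\ge2$, and its proof uses only finite systems of $C^\infty$ inequalities.
\item[(ii)] If $\alpha\ge2$, then $\mathcal L(\theta,\alpha,D)=\infty$ for every $D\ge2$. Moreover, for each $(\theta,\alpha)$-rule on $\mathcal P_2$ there is a system of two inequalities in two unknowns on which $Z$ is not Lipschitz.
\item[(iii)] For every $\alpha\ge0$ and each $(\theta,\alpha)$-rule on $\mathcal P_\infty$, there is a countable system of inequalities on $\ell_2$ on which $Z$ is not Lipschitz.
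\end{itemize}
\end{theorem}

The upper bound in (i) is attained by a rule without memory. For a problem in $\mathcal P_D$ fix a norm as in \eqref{eq:smooth}, chosen in terms of $|\cdot|$ only. Let $x\in B(x_0,\lambda)$. If $\nu(x)=0$, put $N(x):=x$. Otherwise put $N(x):=x+d$, where $(d,r)$ solves
\begin{equation}\label{eq:reg}
\min_{d,\,r}\Big\{\|d\|^2+\frac{\|r\|_\circ^2}{\mu(x)}\ :\ F(x)+F'(x)d+r\in C\Big\},\qquad
\mu(x):=\kappa^2\theta\min\{1,\nu(x)\}^\alpha .
\end{equation}

\begin{theorem}\label{t:up}
There are $K\ge1$ and $q\in(0,1)$, depending only on $f$ and $\rho$, with the following property. Let $0<\theta\le\tilde\theta$, $1\le\alpha<2$ and $1\le D<\infty$. Then $z_{k+1}=N(z_k)$ is a $(\theta,\alpha)$-rule on $\mathcal P_D$. On every problem in $\mathcal P_D$ it satisfies
\begin{equation}\label{eq:quad}
\|z_{k+1}-Z(z_0)\|\le K\|z_k-Z(z_0)\|^2,\qquad k=0,1,\dots,
\end{equation}
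and
\begin{equation}\label{eq:prod}
\Lip Z\le K\prod_{k=0}^\infty\Big(1+\frac{KD}\theta\,q^{(2-\alpha)2^k}\Big)^{1/2}<\infty .
\end{equation}
\end{theorem}

\begin{remark}
The lower bounds do not depend on the particular form of \eqref{eq:it}. The only property of the steps used in their proofs is
\begin{equation}\label{eq:near}
\|d_k-d(z_k)\|\le\frac2\kappa\sqrt{\theta_k}\;\nu(z_k),
\end{equation}
which is established in Lemma~\ref{l:near}. They therefore apply to every convergent deterministic method that uses first-order information and stays this close to Robinson's step.
\end{remark}

\subsection{Preliminary results}\label{sec:pre}
Fix a problem, and set $U:=B(x_0,\lambda)$, $b:=f(\rho)+2\rho$ and $L:=D^-f'(\lambda)$. The constant $L$ is finite by {\bf a3}.

\subsubsection{Consequences of the majorant condition}
\begin{proposition}[Ferreira and Silva]\label{p:conv}
Every admissible sequence stays in $U$, converges to a solution of \eqref{eq:inc}, and satisfies $\nu(z_k)\le[(1+\tilde\theta^2)/2]^k\,b$.
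\end{proposition}
\begin{proof}
This is \cite[Theorem 13]{FS} for the majorant function $\hat f:=f+2\rho$, the tolerance $\tilde\theta$ and the initial pair $(t_0,\varepsilon_0)=(\rho,0)$. That theorem requires $\|z_0-x_0\|\le\rho<\lambda$, $\hat f(\rho)>0$ and $\nu(z_0)\le\hat f(\rho)$. Since $\hat f(t)\ge f(0)-t+2\rho$, the smallest zero of $\hat f$ exceeds $\rho$, and this zero is less than $\lambda$ by \cite[Proposition 2.4]{FSv}. Finally, \cite[Proposition 11]{FS} gives $\nu(z_0)\le f(t)+2t$ with $t=\|z_0-x_0\|$, and $f(t)+2t$ is increasing.
\end{proof}

\begin{lemma}\label{l:basic}
Let $x,z\in U$ and $E(z,x):=F(z)-F(x)-F'(x)(z-x)$.
\begin{itemize}
\item[(a)] For every $y\in\Y$ there is $h\in\X$ with $y+F'(x)h\in C$ and $\|h\|\le p(y)/\kappa$.
\item[(b)] $|[F'(z)-F'(x)]h|\le L\|z-x\|\,\|h\|$ for all $h\in\X$, and $|E(z,x)|\le\frac L2\|z-x\|^2$.
\item[(c)] $\nu$ is $2$-Lipschitz on $U$.
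\end{itemize}
\end{lemma}
\begin{proof}
By \cite[Lemma 6 and Proposition 12]{Fer}, the shortest $h$ with $y+F'(x)h\in C$ has norm at most $-p(y)/f'(\|x-x_0\|)$. Since $f'<-\kappa$ on $[0,\lambda)$, this gives (a). For (b), apply \eqref{eq:maj} to the pieces of a fine subdivision of the segment $[x,z]$, and then integrate. Lastly, $|F'(x_0)h|\le\|h\|$, so \eqref{eq:maj} yields $|F'(x)h|\le2\|h\|$ on $U$. Therefore $\nu(z)-\nu(x)\le|F(z)-F(x)|\le2\|z-x\|$.
\end{proof}

\subsubsection{Exact and inexact steps}
The next estimate is the usual square-root bound for projections; compare \cite{Dan}.

\begin{lemma}\label{l:near}
Every admissible sequence satisfies \eqref{eq:near}. In particular, it is constant from its first feasible point on.
\end{lemma}
\begin{proof}
Write $d=d(z_k)$ and $\nu=\nu(z_k)$. Lemma~\ref{l:basic}(a) gives $\|d\|\le\nu/\kappa$ and $\|d_k\|\le2\nu/\kappa$. It also gives $h,h'$ of norm at most $|r_k|/\kappa$ such that $d+h$ is feasible in \eqref{eq:it} and $d_k+h'$ is feasible in \eqref{eq:exact}. By minimality, $\ip{d_k}{d+h-d_k}\ge0$ and $\ip d{d_k+h'-d}\ge0$. Adding, we get $\|d_k-d\|^2\le3\nu|r_k|/\kappa^2\le3\theta_k\nu^2/\kappa^2$.
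\end{proof}

\section{Stability analysis}\label{sec:an}
We first study one step of the map $N$ and prove Theorem~\ref{t:up}. We then construct the examples needed for Theorem~\ref{t:main}.

\subsection{The regularized iteration}
In this subsection the hypotheses of Theorem~\ref{t:up} are in force.

\begin{lemma}\label{l:kkt}
Let $x\in U$ with $\nu:=\nu(x)>0$, and write $A=F'(x)$, $\mu=\mu(x)$. Problem \eqref{eq:reg} has a solution $(d,r)$, and $d$ is unique. Put
\[
u:=-r/\mu,\qquad \xi:=H'(u),\qquad v:=F(x)+Ad-\mu u\in C .
\]
Then
\begin{gather}
d=-A^*\xi,\qquad \ip\xi{y-v}\le0\quad\text{for all }y\in C,\label{eq:kkt}\\
\|d\|\le\nu/\kappa,\qquad |u|\le|\xi|_*\le\nu/\kappa^2 .\label{eq:bds}
\end{gather}
Moreover, $d$ is the shortest vector with $F(x)+Ad+r\in C$, and $|r|\le\theta\min\{1,\nu\}^\alpha\nu$.
\end{lemma}
\begin{proof}
Problem \eqref{eq:reg} amounts to minimizing $\frac12\|d\|^2+\mu^{-1}H(F(x)+Ad-v)$ over $(d,v)\in\X\times C$. This function is convex, continuous and coercive on a reflexive space, so it has a minimizer. Strict convexity of $\|d\|^2$ makes $d$ unique. The optimality conditions are \eqref{eq:kkt}. Comparison with the feasible pair $(d(x),0)$ gives $\|d\|\le\nu/\kappa$.

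Since $v+C\subseteq C$, \eqref{eq:kkt} shows that $\xi\le0$ on $C$. Given $y\in\Y$, take $h$ from Lemma~\ref{l:basic}(a). Then
\[
\ip\xi y\le-\ip\xi{Ah}=\ip dh\le\nu|y|/\kappa^2 .
\]
Together with Lemma~\ref{l:coco} this proves \eqref{eq:bds}, and the bound on $|r|=\mu|u|$ follows. Finally, if $y:=F(x)+A\tilde d+r\in C$, then $\ip d{\tilde d-d}=-\ip\xi{y-v}\ge0$. Hence $\|d\|\le\|\tilde d\|$.
\end{proof}

\begin{proposition}\label{p:one}
If $x,z\in U$ and $4\|x-z\|\le\nu(x)\le b$, then
\[
\|N(x)-N(z)\|^2\le\Big(1+\frac{KD}\theta\,\nu(x)^{2-\alpha}\Big)\|x-z\|^2 .
\]
\end{proposition}
\begin{proof}
We may assume $\delta:=\|x-z\|>0$. Use the notation of Lemma~\ref{l:kkt} at $x$, and the same letters with primes at $z$. By Lemma~\ref{l:basic}(c), $\nu'/\nu$ differs from $1$ by at most $2\delta/\nu\le1/2$. Since $1\le\alpha\le2$, it follows that
\[
0<\nu'\le\tfrac32\nu,\qquad \mu\le\nu,\qquad |\mu'-\mu|\le5\mu\delta/\nu\le5\delta .
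\]
Let $g:=N(x)-N(z)$. A direct computation gives
\[
v-v'=Ag-\mu(u-u')+\Delta,\qquad \Delta:=-E(z,x)+(A-A')d'+(\mu'-\mu)u' .
\]
By Lemma~\ref{l:basic}(b) and \eqref{eq:bds}, $|\Delta|\le K\nu\delta$. From \eqref{eq:kkt} at both points and Lemma~\ref{l:coco},
\begin{align*}
0\le\ip{\xi-\xi'}{v-v'}
&\le\ip{A^*(\xi-\xi')}g-\frac\mu{2D}|\xi-\xi'|_*^2+|\xi-\xi'|_*|\Delta|\\
&\le\ip{A^*(\xi-\xi')}g+\frac{D|\Delta|^2}{2\mu}.
\end{align*}
On the other hand, $A^*(\xi-\xi')=(x-z)-g+(A'-A)^*\xi'$, and the last term has norm at most $L\delta|\xi'|_*\le K\nu\delta$. Hence $\|g\|^2\le(1+K\nu)\delta\|g\|+D|\Delta|^2/(2\mu)$, which implies
\[
\|g\|^2\le(1+K\nu)^2\delta^2+\frac{D|\Delta|^2}\mu\le\Big(1+K\nu+\frac{KD\nu^2}\mu\Big)\delta^2 .
\]
Because $\nu\le b$, we have $\mu\ge\theta\nu^\alpha/K$ and $\nu\le K\nu^{2-\alpha}$. As $D/\theta\ge1$, the proposition follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:up}]
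By Lemma~\ref{l:kkt}, Proposition~\ref{p:conv} and induction, the iteration is well defined and admissible. Write $\nu_k=\nu(z_k)$. Since $p$ is sublinear and vanishes on $C$,
\begin{equation}\label{eq:nuq}
\nu_{k+1}\le|r_k|+|E(z_{k+1},z_k)|\le K_1\nu_k^2,\qquad K_1:=1+L/(2\kappa^2).
\end{equation}
Proposition~\ref{p:conv} gives an index $k_0$, depending only on $f$ and $\rho$, with $K_1\nu_{k_0}\le1/2$. With $q:=2^{-2^{-k_0}}$ we obtain
\begin{equation}\label{eq:dexp}
\nu_k\le Kq^{2^k},\qquad k=0,1,\dots .
\end{equation}
If $K_1\nu_k\le1/2$, then \eqref{eq:nuq} gives $\sum_{j\ge k}\nu_j\le2\nu_k$. Otherwise \eqref{eq:dexp} gives $\sum_{j\ge k}\nu_j\le K\le2KK_1\nu_k$. Using $\|d_j\|\le\nu_j/\kappa$ and Lemma~\ref{l:basic}(c), we conclude that
\begin{equation}\label{eq:tail}
\nu_k/2\le\|z_k-Z(z_0)\|\le K\nu_k .
\end{equation}
Now \eqref{eq:quad} follows from \eqref{eq:nuq} and \eqref{eq:tail}.

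Let $\{z_k'\}$ be the run from another point $z_0'\in B(x_0,\rho)$, and put $\delta_k:=\|z_k-z_k'\|$. Let $j\le\infty$ be the first index with $4\delta_j>\nu_j$. By Proposition~\ref{p:one} and \eqref{eq:dexp}, $\delta_k\le P\delta_0$ for all finite $k\le j$, where $P$ is the infinite product in \eqref{eq:prod}. If $j=\infty$, pass to the limit. If $j<\infty$, then $\nu(z_j)\le4\delta_j$ and $\nu(z_j')\le6\delta_j$. Applying \eqref{eq:tail} to both runs gives $\|Z(z_0)-Z(z_0')\|\le K\delta_j\le KP\delta_0$.
\end{proof}

\subsection{A family of unstable subproblems}
Fix $n\ge1$. Let $I:=\{-n^{-1/2},n^{-1/2}\}^n$, a set of $2^n$ unit vectors of $\R^n$. Put $W:=[-2,2]^I$, and define $J:\R^n\to\R^I$ by $(Jv)_a:=\ip av$. Then
\[
\max_{a\in I}(Jv)_a=\|Jv\|_\infty=\|v\|_1/\sqrt n\le\|v\| .
\]
The next lemma says that a map which approximately locates a largest coordinate of $w\in W$ must expand some short distance by a factor of order $\sqrt n$. Smoothing a Lipschitz map and estimating the resulting linear operator is a classical device in Lipschitz extension theory; see \cite{JL}.

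\begin{lemma}\label{l:sel}
There is $h_n>0$ with the following property. Let $G:W\to\R^n$ be any map such that
\begin{equation}\label{eq:G}
\|G(w)\|\le3\quad(w\in W),\qquad \ip{G(Jv)}v\ge\tfrac12\|Jv\|_\infty-\tfrac18\quad(\|v\|=1).
\end{equation}
Then for each $h\in(0,h_n]$ there are $w,w'\in W$ with $\|w-w'\|_\infty\le h$ and $\|G(w)-G(w')\|>h\sqrt n/6$.
\end{lemma}
\begin{proof}
Put $\Lambda:=\sqrt n/6$. If the lemma is false, there are counterexamples $G_j$ at scales $\eta_j\to0$. Subdividing segments gives $\|G_j(w)-G_j(w')\|\le\Lambda(\|w-w'\|_\infty+\eta_j)$ on $W$. By Tychonoff's theorem $\{G_j\}$ has a pointwise cluster point $G$. This map is $\Lambda$-Lipschitz and satisfies \eqref{eq:G}. By convolution we obtain a smooth $\Lambda$-Lipschitz map $\tilde G$ on a neighborhood of $[-1,1]^I$ with $\|\tilde G-G\|\le1/50$.

Let $\mathbb E$ denote the mean over the unit sphere of $\R^n$. Writing a Gaussian vector in polar coordinates shows that $\mathbb E|\ip yv|\ge\sqrt{2/(\pi n)}\,\|y\|$ for every $y\in\R^n$. In particular $\mathbb E\|Jv\|_\infty\ge\sqrt{2/\pi}$, so
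\[
\mathbb E\ip{\tilde G(Jv)}v\ge\tfrac12\sqrt{2/\pi}-\tfrac18-\tfrac1{50}>\tfrac14 .
\]
By the divergence theorem, the mean of $\operatorname{div}(\tilde G\circ J)$ over the unit ball exceeds $n/4$. Hence some derivative $T$ of $\tilde G$ satisfies $\operatorname{tr}(TJ)>n/4$.

Let $T_a\in\R^n$, $a\in I$, be the columns of $T$. The Lipschitz bound gives $\sum_a|\ip{T_a}v|\le\Lambda$ for all unit vectors $v$. Averaging over $v$, we find
\[
\operatorname{tr}(TJ)=\sum_a\ip{T_a}a\le\sum_a\|T_a\|\le\Lambda\sqrt{\pi n/2}<n/4,
\]
a contradiction.
\end{proof}

From now on $\X$ contains orthonormal vectors $e,e_1,\dots,e_n$. We identify $\R^n$ with the span of $e_1,\dots,e_n$, and write $\bar d$ for the orthogonal projection of $d$ onto it. For $0<\phi\le1/512$ and $w\in W$ define
\begin{equation}\label{eq:ga}
g_a(\phi,w):=(1-256\phi^2w_a)\,e+\phi a,\qquad a\in I .
\end{equation}
Note that $\|g_a(\phi,w)-e\|\le2\phi$.

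\begin{lemma}\label{l:model}
Let $s>0$ and $\epsilon\in\R^I$ with $\|\epsilon\|_\infty\le\phi s$. Let $d$ be the shortest vector such that $\ip{g_a(\phi,w)}d\ge s+\epsilon_a$ for all $a\in I$. Then $\|d-se\|\le10\phi s$ and $\|\bar d\|\le2\phi s$. If moreover $\epsilon=0$ and $w=Jv$ with $\|v\|=1$, then
\[
\ip{\bar d}v\ge\phi s\big(\tfrac12\|Jv\|_\infty-\tfrac1{16}\big).
\]
\end{lemma}
\begin{proof}
The vector $2se$ is feasible and $0$ is not. Thus $d=\sum_a\xi_ag_a$, where the multipliers $\xi_a\ge0$ vanish on inactive constraints and $\sigma:=\sum_a\xi_a>0$. All products $\ip{g_a}{g_{a'}}$ lie within $5\phi$ of $1$. An active constraint therefore gives $|\sigma-s|\le7\phi s$. Since $\|d-\sigma e\|\le2\phi\sigma$ and $\bar d=\phi\sum_a\xi_aa$, the first two bounds follow. In particular, $\sigma$ and $\ip ed$ lie in $[s/2,2s]$.

Let $\epsilon=0$, let $a$ be active, and let $a'\in I$. The inequality $\ip{g_a}d\le\ip{g_{a'}}d$ gives
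\[
256\phi^2(w_{a'}-w_a)\ip ed\le\phi\ip{a'-a}{\bar d}\le4\phi^2s .
\]
Hence $w_a\ge\max_{a'}w_{a'}-1/32$. For $w=Jv$ we obtain $\ip{\bar d}v=\phi\sum_a\xi_aw_a\ge\phi\sigma(\|Jv\|_\infty-1/32)$, which proves the last bound.
\end{proof}

\subsection{Lower bounds}
Let $S$ be a set with at least $2^n$ elements, $\Y:=\ell_\infty(S)$, $C:=\{y:y\le0\}$ and $x_0:=0$. A surjection $S\to I$ embeds $\R^I$ isometrically in $\Y$ by repeating coordinates. Put
\[
F_0(x):=-\ip ex\mathbf 1,\qquad \ell:=D^+f'(\rho/4)>0,
\]
where $\mathbf 1$ is the constant vector.

\begin{lemma}\label{l:class}
Suppose that $F:\X\to\Y$ has an $\ell$-Lipschitz derivative and equals $F_0$ on $B(0,\rho/4)$. Then $(F,C,0)$ is a problem, with $p(y)=\max\{0,\sup y\}$ and $|y|=\|y\|_\infty$. If $S$ has exactly $2^n$ elements, this problem belongs to $\mathcal P_{4n-2}$.
\end{lemma}
\begin{proof}
Robinson's condition and the formula for $p$ follow from $F'(0)d=-\ip ed\mathbf 1$, and $\nu(0)=0$. Parametrize $[x,y]$ by the arc length $t$ from $x$. While $\|x\|+t<\rho/4$, the derivative $F'$ is constant. Afterwards it varies at a rate at most $\ell\le D^+f'(\|x\|+t)$. Integration gives \eqref{eq:maj}. The last assertion was noted after \eqref{eq:bcl}.
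\end{proof}

The examples are obtained by repeating one operation. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. Suppose that $F$ coincides with an affine map $\Phi$ on $B(y,t)$, and let $\Psi$ be another affine map. To \emph{graft $\Psi$ into $F$ on $B(y,t)$} means to replace $F$ by
\[
x\mapsto F(x)+\chi(\|x-y\|/t)\,[\Psi(x)-\Phi(x)] .
\]
The new map equals $\Psi$ on $B(y,t/2)$ and equals $F$ outside $B(y,3t/4)$. By the product rule, its second derivative on $B(y,t)$ has norm at most an absolute constant $K_\chi$ times the \emph{cost}
\[
\|\Psi(y)-\Phi(y)\|_\infty/t^2+\|\Psi'-\Phi'\|/t .
\]
We graft only where the current map is affine, so these bounds do not accumulate. Set
\[
c:=\min\{1/512,\ \ell/(116K_\chi)\}.
\]
Grafts of cost at most $116c$ then preserve the inequality $\|F''\|\le\ell$.

\begin{proposition}\label{p:low}
Let $0\le\alpha\le2$, and fix a $(\theta,\alpha)$-rule defined on the problems of Lemma~\ref{l:class}. Let $\hat x\perp e$ and $s_0\in(0,1]$ be such that $B(\hat x,9s_0)\subseteq\{x:\rho/4<\|x\|<\rho\}$. Put
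\[
s_{k+1}:=cs_k^2,\qquad \phi_k:=\frac{32}\kappa\sqrt{\theta s_k^\alpha}.
\]
Let $M\ge1$ be an integer with $\phi_k\le cs_k$ for all $k<M$. Then there is a $C^\infty$ map $F$, with $\|F''\|\le\ell$ and $F=F_0$ outside $B(\hat x,9s_0)$, and there are points $z_0\ne z_0'$ whose runs stay in $B(\hat x,9s_0)$, such that
\begin{equation}\label{eq:gain}
\frac{\|Z(z_0)-Z(z_0')\|}{\|z_0-z_0'\|}\ge Q:=\prod_{k=0}^{M-1}\frac{c\sqrt n\,s_k}{3072\,\phi_k}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\delta_*:=\min_{k<M}\min\{\phi_ks_k/2,\ \phi_k^2h_n\}$. Take $z_0:=\hat x-s_0e$ and any $z_0'$ with $\|z_0-z_0'\|=\delta_*/\max\{1,Q\}$. We construct the map and the two runs together. Write $\delta_k:=\|z_k-z_k'\|$ and $B_k:=B(y_k,t_k)$, where
\[
y_0:=z_0,\quad t_0:=8s_0,\qquad y_{k+1}:=z_k+s_ke,\quad t_{k+1}:=s_k/2 .
\]
Observe that $t_k\ge8s_k$ for all $k$.

At stage $k$ we shall have a $C^\infty$ map $F_k$, with $\|F_k''\|\le\ell$ and $F_k=F_0$ outside $B_0$, such that:
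\begin{itemize}
\item[(1)] the two runs of the rule on $F_k$ begin with $z_0,\dots,z_k$ and $z_0',\dots,z_k'$, and $\delta_k>0$;
\item[(2)] $B_k\subseteq B_0$, and $B_k$ contains no $z_j$ or $z_j'$ with $j<k$;
\item[(3)] $F_k$ is affine on $B_k$, and $z_k,z_k'\in B(y_k,t_k/4)$;
\item[(4)] if $k\ge1$, then
\begin{gather*}
\max\{\|z_k-y_k\|,\|z_k'-y_k\|\}\le12cs_{k-1}^2,\\
\|F_k(y_k)\|_\infty\le2cs_{k-1}^2,\qquad \|F_k'(y_k)-F_0'\|\le2cs_{k-1}.
\end{gather*}
\end{itemize}
These properties hold for $k=0$. By (2) and the definition of a rule, grafts inside $B_k$ do not change the iterates listed in (1).

Suppose that stage $k$ has been reached, with $k<M$ and $\delta_k\le\delta_*$. We pass to stage $k+1$ in three steps.

\emph{Step 1: the candidates.} For $w\in W$ define the affine map $\Phi^w$ by
\[
\Phi^w_a(x):=s_k-\ip{g_a(\phi_k,w)}{x-z_k},\qquad a\in I .
\]
Let $F^w$ be obtained by grafting $\Phi^w$ into $F_k$ on $B_k$. For $k=0$ the cost is at most $2\phi_0/t_0\le c$, because $\Phi^w(y_0)=F_0(y_0)$. For $k\ge1$, property (4) gives $\|\Phi^w(y_k)\|_\infty\le25cs_{k-1}^2$, so the cost is at most
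\[
27cs_{k-1}^2/t_k^2+4cs_{k-1}/t_k=116c .
\]
Thus each $F^w$ defines a problem. Let $z(w)$ and $z'(w)$ be the iterates of index $k+1$ in the two runs on $F^w$.

By (3), $F^w=\Phi^w$ near $z_k$ and near $z_k'$. The exact steps at these points are therefore described by Lemma~\ref{l:model} with $s=s_k$. At $z_k$ we have $\epsilon=0$, and at $z_k'$ we have $\|\epsilon\|_\infty\le2\delta_k\le\phi_ks_k$. Also $\nu(z_k)=s_k$ and $\nu(z_k')\le(1+\phi_k)s_k$. By \eqref{eq:near}, the step of the rule differs from the exact step by at most $\phi_ks_k/16$ at $z_k$, and by at most $\phi_ks_k$ at $z_k'$. Consequently
\begin{equation}\label{eq:land}
\max\{\|z(w)-y_{k+1}\|,\ \|z'(w)-y_{k+1}\|\}\le12\phi_ks_k\le12cs_k^2,
\end{equation}
and the map $G(w):=\overline{(z(w)-z_k)}/(\phi_ks_k)$ satisfies \eqref{eq:G}.

\emph{Step 2: separating the runs.} Apply Lemma~\ref{l:sel} with $h:=c\delta_k/(256\phi_k^2)\le h_n$. It gives $w',w''\in W$ with
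\[
\|w'-w''\|_\infty\le h,\qquad \|z(w')-z(w'')\|\ge\phi_ks_kh\sqrt n/6 .
\]
One of the points $z(w')$, $z(w'')$ is at least half this distance away from $z'(w')$. So there is $w\in\{w',w''\}$ with
\begin{equation}\label{eq:step}
\|z(w)-z'(w')\|\ge\frac{c\sqrt n\,s_k}{3072\,\phi_k}\,\delta_k .
\end{equation}

\emph{Step 3: one map for both runs.} The balls $B(z_k',\delta_k)$ and $B_{k+1}$ are disjoint, since $2\delta_k\le s_k/2$. Both lie in $B(z_k,2s_k)\subseteq B(y_k,t_k/2)$, where $F^w=\Phi^w$. Let $F_{k+1}$ be obtained by grafting $\Phi^{w'}$ into $F^w$ on $B(z_k',\delta_k)$. Since
\[
\Phi^{w'}_a(x)-\Phi^w_a(x)=256\phi_k^2(w'_a-w_a)\ip e{x-z_k},
\]
the cost is at most $2c$. Near $z_k$ the map $F_{k+1}$ equals $F^w$, and near $z_k'$ it equals $F^{w'}$. Hence the two runs on $F_{k+1}$ continue with $z_{k+1}:=z(w)$ and $z_{k+1}':=z'(w')$. With \eqref{eq:step} this gives (1).

The ball $B_{k+1}$ lies in $B_k$ and contains neither $z_k$ nor $z_k'$, which gives (2). On this ball $F_{k+1}=\Phi^w$. Properties (3) and (4) now follow from \eqref{eq:land}, from $12cs_k^2<t_{k+1}/4$, and from $\|g_a-e\|\le2\phi_k\le2cs_k$.

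\emph{Termination.} Stop at the first $k$ for which $k=M$ or $\delta_k>\delta_*$. Then $k\ge1$. In the first case $\delta_k\ge Q\delta_0$ by \eqref{eq:step}, and in the second case the same holds by the choice of $\delta_0$. By (4), all components of $F_k(z_k)$ and $F_k(z_k')$ are at most $26cs_{k-1}^2$. Let $\Phi$ be the affine map that equals $F_k$ on $B_k$, and graft $\Phi-26cs_{k-1}^2\mathbf 1$ into $F_k$ on $B_k$. The cost is $104c$. For the resulting map $F$ both $z_k$ and $z_k'$ are feasible. By Lemma~\ref{l:near} they are the limits of the two runs, and \eqref{eq:gain} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:main}]
Put $\bar s:=\min\{1,\rho/40\}$. Choose $\theta_0\le\tilde\theta$ so small that
\begin{equation}\label{eq:th0}
32\sqrt{\theta_0}/\kappa\le c\min\{\bar s,\ 1/6144\}.
\end{equation}

\emph{Upper bound in (i).} A $(\theta,1)$-rule is also a $(\theta,\alpha)$-rule for $\alpha\le1$, so we may assume $1\le\alpha<2$. Let $\Gamma:=KD/\theta\ge2$ be the coefficient in \eqref{eq:prod}, and let $M\ge0$ be the least integer with $\Gamma q^{(2-\alpha)2^M}\le1$. Since $D\le1/\theta$, we have $M\le\log_2\log(1/\theta)+O(1)$. Each of the first $M$ factors in \eqref{eq:prod} is at most $(2\Gamma)^{1/2}$. For $k\ge M$ we have $\Gamma q^{(2-\alpha)2^k}\le\Gamma^{1-2^{k-M}}$, and these numbers sum to at most $2$. Hence $\Lip Z\le3K(2\Gamma)^{M/2}$. This is the required bound, because $3K(2K)^{M/2}\le\theta^{-O(1)}$.

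\emph{Lower bound in (i).} Every $(\theta,\alpha)$-rule is a $(\theta,0)$-rule, so let $\alpha=0$. Take $n:=\lfloor(D+2)/4\rfloor\ge D/8$, $\X=\R^{n+1}$ and $S=I$. The problems of Lemma~\ref{l:class} then belong to $\mathcal P_D$. Apply Proposition~\ref{p:low} with $\hat x=(\rho/2)e_1$ and $s_0=\bar s$. Here
\[
\phi_k=\phi:=32\sqrt\theta/\kappa,\qquad cs_k=(c\bar s)^{2^k}.
\]
Let $M$ be the number of indices $k$ with $cs_k\ge\phi$. Then $M\ge1$ by \eqref{eq:th0}, and $M=\log_2\log(1/\theta)+O(1)$. Moreover,
\[
\prod_{k<M}cs_k=(c\bar s)^{2^M-1}\ge(cs_{M-1})^2\ge\phi^2\ge\theta .
\]
Therefore $Q\ge\theta K^{-M}(D/\theta)^{M/2}\ge(D/\theta)^{M/2-O(1)}$.

\emph{Proof of (ii).} We may assume $\alpha=2$. Take $n=1$, $\X=\R^2$ and $S=I$. Now $\phi_k=32\sqrt\theta\,s_k/\kappa$. By \eqref{eq:th0}, the condition $\phi_k\le cs_k$ holds for all $k$ and all $s_0$, and each factor in \eqref{eq:gain} is at least $2$.

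For $j\ge1$ let $\hat x_j:=(\frac12+2^{-j-2})\rho e_1$. Choose $s_0^{(j)}\to0$ so that the balls $B(\hat x_j,9s_0^{(j)})$ have disjoint closures and lie in $\{\rho/4<\|x\|<\rho\}$. Let $F^{(j)}$ be given by Proposition~\ref{p:low} for the $j$-th ball with $M=j$, and set
\begin{equation}\label{eq:sum}
F:=F_0+\sum_{j\ge1}\big(F^{(j)}-F_0\big).
\end{equation}
The summands have disjoint supports with diameters tending to zero, and their second derivatives are bounded by $\ell$. Hence the series and its derivative converge uniformly, and $F'$ is $\ell$-Lipschitz. By Lemma~\ref{l:class}, $F$ defines a problem in $\mathcal P_2$. The two runs constructed for $F^{(j)}$ stay in the $j$-th ball, where $F=F^{(j)}$, so they are also runs on $F$. Thus $\Lip Z\ge2^j$ for every $j$.

\emph{Proof of (iii).} We may assume $\alpha=0$. Let $\X=\ell_2$, with orthonormal basis $e,e_1,e_2,\dots$, and let $S=\mathbb N$. For $j\ge1$ apply Proposition~\ref{p:low} with $n=j$, $M=1$, $\hat x=(\rho/2)e_j$ and $s_0=\bar s$, as \eqref{eq:th0} permits. The corresponding balls are at a fixed positive distance from one another. So the sum \eqref{eq:sum} is locally finite, and it defines a problem by Lemma~\ref{l:class}. As in (ii), on this problem $\Lip Z\ge\sqrt{j/\theta}/K$ for every $j$.
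\end{proof}

\section{Special cases}\label{sec:sp}
\subsection{Under the Lipschitz and Smale conditions}
The two majorant functions used in \cite[Section 4]{FS} are
\[
f(t)=\frac{L_0}2t^2-t+b_0\quad\text{on }[0,1/L_0),\qquad
f(t)=\frac t{1-\gamma t}-2t+b_0\quad\text{on }[0,1/\gamma),
\]
where $L_0,\gamma,b_0>0$. Put $b_1:=b_0+2\rho$. In the first case {\bf a1}--{\bf a3} hold when $2L_0b_1<1$, with $\kappa=1-\sqrt{2L_0b_1}$. In the second they hold when $\gamma b_1<3-2\sqrt2$, with $\kappa=1-2\sqrt{\gamma b_1}-\gamma b_1$. Theorems~\ref{t:main} and~\ref{t:up} apply to both. In the second case the lower bounds concern the class defined by the majorant function, since our examples are not analytic.

\subsection{Finite systems and matrix inequalities}
\begin{corollary}
Consider a problem with $\Y$ finite dimensional and $C\cap(-C)=\{0\}$. For every $\theta\in(0,\tilde\theta]$, the residuals in \eqref{eq:it}--\eqref{eq:tol} with $\theta_k=\theta$ can be chosen so that \eqref{eq:quad} holds and $Z$ is Lipschitz on $B(x_0,\rho)$. More precisely, \eqref{eq:prod} holds with $\alpha=1$ and $D=\dim\Y$.

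Suppose that $m\ge2$ and that either $C=\R^m_-$, with the maximum norm on $\Y=\R^m$, or $C$ is the negative semidefinite cone, with the spectral norm on the symmetric $m\times m$ matrices. Then one can take
\[
D=\big(4\lceil\log_2m\rceil-2\big)\,\|F'(x_0)\|^2\,\|T_{x_0}^{-1}\|^2,\qquad\text{where }\ \|T_{x_0}^{-1}\|:=\sup_{\|y\|\le1}p(y).
\]
\end{corollary}
\begin{proof}
Since $C\cap(-C)=\{0\}$, the seminorm $|\cdot|$ is a norm. John's theorem gives a Euclidean norm with $|y|\le\|y\|_\circ\le\sqrt{\dim\Y}\,|y|$. The parallelogram law then yields \eqref{eq:smooth} with $D=\dim\Y$.

For the two particular cones, $\|y\|=\max\{\operatorname{dist}(y,C),\operatorname{dist}(-y,C)\}$ and $\operatorname{dist}(y,C)\le\|F'(x_0)\|\,p(y)$. Hence
\[
\|y\|/\|F'(x_0)\|\le|y|\le\|T_{x_0}^{-1}\|\,\|y\| .
\]
Let $n=\lceil\log_2m\rceil$ and $\|y\|_\circ:=\|T_{x_0}^{-1}\|\,\|y\|_{2n}$. Since $\|y\|\le\|y\|_{2n}\le\sqrt2\|y\|$, inequality \eqref{eq:bcl} gives \eqref{eq:smooth} with the stated $D$. In each case apply Theorem~\ref{t:up}.
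\end{proof}

\section{Final remarks}\label{sec:fin}
The upper and lower bounds come from the same quantity. A step with infeasibility $\nu_k$ and forcing term $\theta_k\ll\nu_k^2$ can be forced to separate two nearby runs by a factor of order $\nu_k\sqrt{D/\theta_k}$, and the step \eqref{eq:reg} does no worse. Forcing terms of order $\nu_k^\alpha$ with $1\le\alpha<2$ are small enough for quadratic convergence and large enough for Lipschitz stability.

Some questions remain. We have not identified the bounded term in the exponent of Theorem~\ref{t:main}(i). When $D$ grows faster than every power of $1/\theta$, the exponent that follows from \eqref{eq:prod} involves $\log_2\log(D/\theta)$ and no longer matches the lower bound. Our lower bounds are for deterministic rules, and we do not know the best expected Lipschitz constant for randomized ones. Finally, the proofs use the inner product of $\X$, and it is natural to ask what replaces $\sqrt{D/\theta_k}$ in a uniformly convex Banach space.

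\begin{thebibliography}{99}\small
\bibitem{ADGGV} F. J. Arag\'on Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy and V. M. Veliov, Metric regularity of Newton's iteration, \emph{SIAM J. Control Optim.} 49 (2011), 339--362.
\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994), 463--482.
\bibitem{Beyn} W.-J. Beyn, On smoothness and invariance properties of the Gauss--Newton method, \emph{Numer. Funct. Anal. Optim.} 14 (1993), 503--514.
\bibitem{CHH} S. Chen, Y. He and W. Huang, Retractions by alternating projections, arXiv:2605.17384 (2026).
\bibitem{Dan} J. W. Daniel, The continuity of metric projections as functions of the data, \emph{J. Approx. Theory} 12 (1974), 234--239.
\bibitem{DES} R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.
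\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, Newton's method for generalized equations: a sequential implicit function theorem, \emph{Math. Program.} 123 (2010), 139--159.
\bibitem{EW} S. C. Eisenstat and H. F. Walker, Choosing the forcing terms in an inexact Newton method, \emph{SIAM J. Sci. Comput.} 17 (1996), 16--32.
\bibitem{FY} J. Fan and Y. Yuan, On the quadratic convergence of the Levenberg--Marquardt method without nonsingularity assumption, \emph{Computing} 74 (2005), 23--39.
\bibitem{Fer} O. P. Ferreira, A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition, arXiv:1403.2462 (2014).
\bibitem{FS} O. P. Ferreira and G. N. Silva, Inexact Newton's method to nonlinear functions with values in a cone, arXiv:1510.01947, version dated April 21, 2016.
\bibitem{FSv} O. P. Ferreira and B. F. Svaiter, A robust Kantorovich's theorem on inexact Newton method with relative residual error tolerance, arXiv:1110.3430 (2011).
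\bibitem{HLY} Y. Hu, C. Li and X. Yang, On convergence rates of linearized proximal algorithms for convex composite optimization with applications, \emph{SIAM J. Optim.} 26 (2016), 1207--1235.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, \emph{Contemp. Math.} 26 (1984), 189--206.
\bibitem{LiNg} C. Li and K. F. Ng, Convergence analysis of the Gauss--Newton method for convex inclusion and convex-composite optimization problems, \emph{J. Math. Anal. Appl.} 389 (2012), 469--485.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nes} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} 103 (2005), 127--152.
\bibitem{Rob72} S. M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, \emph{Numer. Math.} 19 (1972), 341--347.
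\bibitem{Rob82} S. M. Robinson, Generalized equations and their solutions, Part II: Applications to nonlinear programming, \emph{Math. Programming Stud.} 19 (1982), 200--221.
\bibitem{YF} N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg--Marquardt method, \emph{Computing Suppl.} 15 (2001), 239--249.
\bibitem{ZC} D. Zheng and S. Chen, A regularized Newton-type method for manifold--affine intersection problems under intrinsic transversality, arXiv:2606.31738 (2026).
\end{thebibliography}
\end{document}
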